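# Support vector machines coincide with linear regression after log log n refits

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $n$ isotropic Gaussian examples in dimension $d$, the hard-margin support vector machine (SVM) equals the minimum-norm least squares fit once $d$ passes $2n\log n$. This paper determines what replaces that coincidence at lower dimensions. Refit least squares on the examples whose leave-one-out margin is below one, and repeat. This is the primal-dual active set method, which is known in practice for stopping after very few rounds. First, we prove that $2n\log n$ is the first of infinitely many sharp thresholds: $k$ regressions return the exact SVM once $d$ passes $2(2/3)^{k-1}n\log n$. Second, for all $d$ between a large constant multiple of $n$ and $3n\log n$, we show that the number of regressions is one of two explicit consecutive integers. In the proportional part of this range it is $\log_{3/2}\log n+O(1)$. Finally, we prove an $O(\log\log n)$ bound from a rough warm start, for every ratio $d/n>1$ and, with a soft margin, for every ratio.

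## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$ be training data with $d\ge n$. The hard-margin *support vector machine* is

$$w^*=\arg\min\|w\|\quad\text{such that}\quad y_iw^\top x_i\ge1\ \text{ for all } i\in[n].$$

*Ordinary least squares* (OLS) on a subset $S\subseteq[n]$ returns

$$w(S)=\arg\min\|w\|\quad\text{such that}\quad y_iw^\top x_i=1\ \text{ for all } i\in S.$$

The event $w^*=w([n])$ is called *support vector proliferation* (SVP). For isotropic Gaussian features, Ardeshir, Sanford and Hsu [1] located its threshold at $d=2n\log n$. In particular, SVP fails in the proportional regime $d=\Theta(n)$.

Below the threshold the SVM is still a least squares fit, namely the fit to its own support vectors. The leave-one-out criterion for SVP in [12, 1] suggests a way to find them. Start from $S_0=[n]$ and set

$$S_k=\{i\in[n]:\ y_ix_i^\top w(S_{k-1}\setminus\{i\})<1\}.\tag{1}$$

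Each round needs only one regression. Let $T$ be the first $k$ for which the $k$th regression $w(S_{k-1})$ equals $w^*$ exactly. Then SVP is the event $T=1$. We answer three questions about $T$.

1. *Is the SVP threshold an isolated phenomenon?*

   It is the first member of a cascade. The event $T\le k$ has a sharp threshold for each $k$, and these thresholds are
   $$2\,n\log n,\qquad \tfrac43\,n\log n,\qquad \tfrac89\,n\log n,\qquad \tfrac{16}{27}\,n\log n,\qquad\dots$$

2. *How many regressions does the SVM need when $d$ is proportional to $n$?*

   For $C_0n\le d\le3n\log n$, with probability tending to one,
   $$\Big|T-\frac32-\log_{3/2}\frac{2n\log n}{d}\Big|<1 .$$
   The reason is a three-halves law: each round raises the fraction of examples that change status to roughly the power $3/2$.

3. *Does fast termination depend on a large ratio $d/n$, or on starting from OLS?*

   It does not. At any ratio $d/n>1$, and at any ratio for the soft-margin SVM, $\log_{4/3}\log n+O(1)$ regressions suffice from every set that is wrong on a small constant fraction of the examples. The starting set may be chosen adversarially.

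### 1.1 Outline of our results

Section 2 writes (1) in dual form and fixes the data model. Section 3 states the three-halves law and the resulting iteration count (Theorem 2). Section 4 derives the cascade of thresholds (Theorem 3). Section 5 treats general ratios and warm starts (Theorem 4). Section 6 lists what remains open. Complete proofs are in the appendices.

### 1.2 Related work

**Support vector proliferation.** Muthukumar et al. [19] identified SVP and used it to analyze generalization. Hsu, Muthukumar and Xu [12] gave the leave-one-out criterion and sufficient conditions of order $n\log n$. Ardeshir, Sanford and Hsu [1] proved a matching converse and found the Gaussian constant. Later work covers mixtures [18] and kernel features [14]. All of these results concern the event $T=1$.

**Active set and finite Newton methods.** Iteration (1) is not new. Applied to the SVM dual, it is block principal pivoting [13], or equivalently the primal-dual active set method, which is a semismooth Newton method [11]. Its soft-margin version is the full-step form of the finite Newton method for SVMs [16, 15, 8], for which very small iteration counts have long been reported.

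The classical theory gives finite termination under safeguards or conditioning assumptions. For complementarity problems the plain iteration can cycle [3], and its iteration count can grow with problem size [20]. The usual local superlinear theorem does not give the count here, because it applies only once the active set is essentially identified. Ulbrich [22] obtains rates in function spaces by bounding the mass near the kink, and we use bounds of that type too. We know of no earlier published matching upper and lower bounds for the termination time on random data.

**The exponent 3/2.** Ghosh and Ramchandran [10] and Chandrasekher, Pananjady and Thrampoulidis [7] found convergence of order $3/2$ for alternating minimization, in mixed regression and phase retrieval respectively. The counting heuristic in Section 3 is of the same kind as theirs. Both analyses draw a fresh sample in every round. That device is unavailable here, since the target is the exact optimizer of one fixed sample.

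**Conditioning on an algorithm's history.** Conditioning a random matrix on past iterates is the method of Bolthausen [4] and Bayati and Montanari [2], and was adapted to rotation-invariant matrices in [21]. We use a version adapted to linear solves on data-dependent subsets. It has to follow a discontinuous update for a growing number of rounds, down to sets of size $n^{o(1)}$.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Subvectors and submatrices are $v_I$ and $B_{IJ}$. We view $\mathbb R^I$ as a subspace of $\mathbb R^n$, with coordinate projection $D_I$. The function

$$\omega(m)=\sqrt m\,\big(2+\log(n/m)\big)$$

is increasing on $[1,n]$. The constants $c,C>0$ may change from line to line. They are absolute, except in Section 5 and Appendix C. The abbreviation w.h.p. means with probability tending to one, and $n$ is always taken large.

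### 2.2 Optimization problems

Let $A$ have rows $a_i=y_ix_i$. For a ridge parameter $\lambda\ge0$, put

$$K=AA^\top/d+\lambda I,\qquad E=K-I,$$

and suppose that $K$ is positive definite. The SVM is $w^*=A^\top\alpha^*/d$, where

$$\alpha^*=\arg\min_{\alpha\ge0}\ \tfrac12\alpha^\top K\alpha-\mathbf 1^\top\alpha.\tag{Dual}$$

For $\lambda=0$ this is the hard-margin SVM. For $\lambda>0$ it minimizes $\lambda d\|w\|^2+\sum_i(1-a_i^\top w)_+^2$. We take $\lambda=0$ in Sections 3 and 4 and in Appendix B.

The regression on $S$ is $w(S)=A^\top\alpha(S)/d$, where $\alpha(S)$ equals $K_{SS}^{-1}\mathbf 1$ on $S$ and vanishes elsewhere. Define its *score* and its *response matrix* by

$$z(S)=(I+ED_S)^{-1}\mathbf 1,\qquad R(S)=(I+ED_S)^{-1}E.$$

The matrix $R(S)$ is symmetric. The score $z_i(S)$ equals $\alpha_i(S)$ for $i\in S$, and equals $1-a_i^\top w(S)$ for $i\notin S$.

### 2.3 Equivalent formulations of refitting

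Put $z^0=\mathbf 1$, $z^k=z(S_{k-1})$ and $F_k=S_k\triangle S_{k-1}$. Thus $F_k$ is the set of examples that change status in round $k$.

**Proposition 1.** *The update (1) is $S_k=\{i:z_i^k>0\}$. If no score vanishes, the following are equivalent:*

1. *$F_k=\emptyset$.*
2. *$\alpha(S_{k-1})=\alpha^*$.*

*If $\lambda=0$, they are also equivalent to $w(S_{k-1})=w^*$.*

For every $\lambda$ and every starting set, we therefore let $T=\min\{k:F_k=\emptyset\}$. We write $S_*$ for the support of $\alpha^*$ and put $z^*=z(S_*)$.

### 2.4 Data model

An *isotropic Gaussian sample* has fixed labels and independent $x_i\sim N(0,I_d)$, as in [1]. The entries of $A$ are then independent standard Gaussians. Almost surely no score vanishes, because $a_i^\top w(S\setminus\{i\})$ is a centered Gaussian given the other rows.

### 2.5 Previous results

**Theorem 1** (from Theorem 4 of [1]). *For an isotropic Gaussian sample and fixed $\varepsilon\in(0,1)$, the probability that $T=1$ tends to $0$ if $d=(2-\varepsilon)n\log n$, and to $1$ if $d=(2+\varepsilon)n\log n$.*

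The same theorem of [1] also bounds the width of this transition. Our proofs do not use it.

## 3 The three-halves law

**Theorem 2** (Three-halves law). *There are absolute constants $C_0,C_1$ with the following property. Consider an isotropic Gaussian sample with $C_0n\le d\le3n\log n$, and put*

$$\psi_k^\pm=\Big(\frac32\Big)^{k-1}\Big(\frac d{2n}\pm C_1\log\frac dn\Big).$$

*For each fixed $\varepsilon\in(0,1)$, w.h.p. the following hold for all $k\ge1$ simultaneously.*

1. *If $\psi_k^+\le(1-\varepsilon)\log n$, then $ne^{-\psi_k^+}\le|F_k|\le ne^{-\psi_k^-}$. In particular, $T>k$.*
2. *If $\psi_k^-\ge(1+\varepsilon)\log n$, then $T\le k$.*

*Consequently, w.h.p.*

$$\Big|T-\frac32-\log_{3/2}\frac{2n\log n}d\Big|<1.\tag{2}$$

Here is the heuristic behind the exponent. Suppose that the scores have density $\nu$ near zero, and that one round moves each score by about $s$. A fraction $f\approx\nu s$ of them cross zero, each overshooting by about $s$. Correcting these overshoots moves every other score by a sum of $nf$ terms of size $s/\sqrt d$. If their signs are random, the sum has size $s\sqrt{nf/d}$. The next fraction is then about $f^{3/2}\sqrt{n/d}$.

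The difficulty is the word "random," since the examples that cross zero are selected by the same matrix that produces the correction. The proof in Appendix B handles this in four steps.

- **Symmetry.** Group the examples into *cells* by their histories of signs. Given all past scores, $K$ is still invariant under the rotations within cells that fix those scores.
- **Log-concavity.** Each example can then be given a short Gaussian vector, so that cells become polytopes and scores become affine functions on them. Hence no linear combination of past scores concentrates on a small part of a cell.
- **Induction.** The examples that cross zero form a small part of every cell, so their overshoots are nearly orthogonal to the past. This makes the next correction nearly a fresh Gaussian. We bound its variance from both sides in every cell.
- **Termination.** The induction runs until $n^{o(1)}$ examples change status. A lower bound on $\min_i|z_i^*|$ then handles the last two rounds.

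## 4 Exact asymptotic thresholds for $k$ regressions

**Theorem 3** (Cascade of phase transitions). *Fix $k\ge1$ and $\varepsilon\in(0,1)$, and let $d_k=2(2/3)^{k-1}n\log n$. For an isotropic Gaussian sample,*

$$\lim_{n\to\infty}\mathbb P(T\le k)=\begin{cases}0&\text{if } C_0n\le d\le(1-\varepsilon)d_k,\\ 1&\text{if } d\ge(1+\varepsilon)d_k.\end{cases}$$

For $d\le3n\log n$ this follows from Theorem 2, because $\psi_k^\pm=(d/d_k)\log n+O(\log\log n)$ for fixed $k$. Larger $d$ is covered by (13) in Appendix B.4.

**Remark 1.** Between $\frac43n\log n$ and $2n\log n$, the SVM has a simple exact description. Run OLS, discard the examples with negative dual coefficient, and run OLS once more. Near the lower end of this range, about $n^{1/3}$ examples are discarded, and w.h.p. they are exactly the non-support vectors.

## 5 Termination at all aspect ratios

**Theorem 4** (Arbitrary warm starts). *Fix $\lambda\ge0$ and $\delta\in(0,\infty)$, with $\lambda>0$ or $\delta>1$. Consider an isotropic Gaussian sample with $d/n\to\delta$. There are $c,C>0$, depending only on $\lambda$ and $\delta$, such that w.h.p.*

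$$T\le\log_{4/3}\log n+C$$

*simultaneously for all of the following starting sets:*

1. *every $S_0$ with $|S_0\triangle S_*|\le cn$;*
2. *a set obtained from at most $C$ projected gradient steps on (Dual);*
3. *every $S_0\subseteq[n]$, if $\lambda=0$ and $\delta\ge20$.*

The proof is in Appendix C. It conditions on the solution instead of the trajectory. The resulting symmetry shows that, after a diagonal matrix is subtracted, every small block of $R(S_*)$ has small norm. This bound is uniform over sets, which permits adversarial starts but yields the exponent $4/3$ in place of $3/2$.

## 6 A universal cascade?

The constant $C_0$ in Theorem 2 is not explicit. For smaller ratios we have only the upper bound of Theorem 4, and for $n<d<20n$ we do not prove termination from $S_0=[n]$. We expect the count $\log_{3/2}\log n+O(1)$ to persist there.

All three theorems use rotation invariance and fixed labels. The experiments of [1] indicate that the first threshold is the same for many feature distributions. Whether the later thresholds are also universal is open.

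## Appendix A. Proofs for Section 2 and basic lemmas

*Proof of Proposition 1.* For $i\in S$ and $S'=S\setminus\{i\}$, block elimination gives

$$\alpha_i(S)=\frac{1-a_i^\top w(S')}{K_{ii}-K_{iS'}K_{S'S'}^{-1}K_{S'i}},$$

and the denominator is positive. For $i\notin S$, the score is already $1-a_i^\top w(S\setminus\{i\})$. This proves the first claim.

The optimality conditions of (Dual) hold at $\alpha(S)$ exactly when $z(S)\ge0$ on $S$ and $z(S)\le0$ off $S$. This proves the equivalence. When $\lambda=0$, the identity $K\alpha=Aw$ shows that $w$ determines $\alpha$. ∎

**Lemma 1** (Changing the set). *Let $F=S\triangle S'$ and $Q=D_{S'}-D_S$. Write $R(S)=\Lambda+B$ with $\Lambda$ diagonal. Suppose that $H=(I+\Lambda Q)^{-1}$ exists and that $\|H\|\|B_{FF}\|\le1/2$. Then there is a matrix $X$ supported on $F\times F$ such that*

$$z(S')=H\big(z(S)-BXz(S)\big),\qquad R(S')=H\Lambda+H(B-BXB)H,$$

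*with $\|X\|\le2\|H\|$ and $\|X-QH\|\le2\|H\|^2\|B_{FF}\|$.*

*Proof.* Write $R=R(S)$. Since $I+ED_{S'}=(I+ED_S)(I+RQ)$, both the score and the response matrix are multiplied on the left by $(I+RQ)^{-1}$.

Set $X_{FF}=(QH)_{FF}(I+B_{FF}(QH)_{FF})^{-1}$. Then $\|X\|\le2\|H\|$ and $X=QH-QHBX$, which gives the second norm bound. From $I+RQ=(I+BQH)H^{-1}$ we get $(I+RQ)^{-1}=H(I-BX)$. Finally, $(I+RQ)^{-1}R-\Lambda H=(I+RQ)^{-1}BH$. ∎

Let $\alpha^{(i)}$ and $w^{(i)}$ be the SVM solutions with example $i$ deleted, where $\alpha^{(i)}_i=0$. Put $\ell_i=a_i^\top w^{(i)}$. Given the other rows, $\ell_i\sim N(0,\|w^{(i)}\|^2)$.

**Lemma 2** (Leaving one out). *Suppose that the spectrum of $K$ lies in $[1/\kappa,\kappa]$. Then $z_i^*=c_i(1-\ell_i)$ for some $c_i\in[1/\kappa,\kappa]$. Moreover, $\|\alpha^*-\alpha^{(i)}\|\le\kappa|1-\ell_i|$ and $\|w^{(i)}\|^2\le\kappa n/d$.*

*Proof.* If $\ell_i\ge1$, then $\alpha^*=\alpha^{(i)}$ and $z_i^*=1-\ell_i$. Otherwise $z_i^*=\alpha_i^*>0$, and $v=\alpha^*-\alpha^{(i)}$ satisfies $(Kv)_i=1-\ell_i$. Complementary slackness gives $v_j(Kv)_j\le0$ for $j\ne i$. Hence $v^\top Kv\le\alpha_i^*(1-\ell_i)$, and so $\alpha_i^*\le\|v\|\le\kappa(1-\ell_i)$. In the other direction,

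$$(1-\ell_i)^2\le K_{ii}\,v^\top Kv\le\kappa\alpha_i^*(1-\ell_i).$$

For $\alpha=\alpha^{(i)}$ we have $d\|w^{(i)}\|^2\le\alpha^\top K\alpha=\mathbf 1^\top\alpha\le\sqrt{\kappa n\,\alpha^\top K\alpha}$. This gives the last bound. ∎

Let $\mathcal P_k$ be the partition of $[n]$ by the signs of $(z_i^1,\dots,z_i^k)$, with $\mathcal P_0=\{[n]\}$. Its parts are the *cells*. For $\sigma\subseteq[n]$, let $V_\sigma^k=\operatorname{span}\{z_\sigma^0,\dots,z_\sigma^k\}$.

Given a partition $\mathcal P$ and subspaces $V_\sigma\subseteq\mathbb R^\sigma$, let $G(\mathcal P,V)$ be the group of orthogonal matrices that preserve each $\mathbb R^\sigma$ and fix each $V_\sigma$ pointwise. We write $\Pi_\sigma$ for the projection onto $V_\sigma$ and $\Pi_\sigma^\perp$ for the projection onto its complement in $\mathbb R^\sigma$.

**Lemma 3** (Conditional symmetry). *Given $z^1,\dots,z^k$, the law of $K$ is invariant under conjugation by $G(\mathcal P_{k-1},V^k)$, and hence by its subgroup $G(\mathcal P_k,V^k)$. Given $z^*$, the same holds for the partition $\{S_*,S_*^c\}$ with $V_\sigma=\operatorname{span}\{\mathbf 1_\sigma,z^*_\sigma\}$.*

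*Proof.* Fix deterministic sets $S_0,\dots,S_{k-1}$. Let $\mathcal G$ be the group of orthogonal matrices that fix $\mathbf 1$ and commute with every $D_{S_j}$. The map $\Phi(K)=(z(S_0),\dots,z(S_{k-1}))$ satisfies $\Phi(OKO^\top)=O\Phi(K)$ for $O\in\mathcal G$.

Let $O$ be Haar distributed on $\mathcal G$ and independent of $K$, so that $OKO^\top$ has the law of $K$. Given $K$ and $O\Phi(K)$, the matrix $O$ is uniform on a coset of the stabilizer of $O\Phi(K)$. Thus the law of $K$ given $\Phi(K)$ is invariant under the stabilizer of $\Phi(K)$.

The event that the iteration visits these particular sets is determined by $\Phi(K)$, and such events partition the sample space. This proves the first claim. The second follows in the same way, since $z(S)$ determines whether $S_*=S$. ∎

We use four standard facts.

**Fact 1** [9]. With probability at least $1-2e^{-t^2/2}$, we have $\|A\|\le\sqrt d+\sqrt n+t$ and, if $d\ge n$, the least singular value of $A$ is at least $\sqrt d-\sqrt n-t$.

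**Fact 2** [17, Chapter 5]. Under the uniform measure on $S^{m-1}$, or on $SO(m)$ with the Frobenius metric, a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-cmt^2}$.

**Fact 3** [6]. Let $\gamma$ be a standard Gaussian measure, $P$ a convex set of positive measure and $Y$ a nonzero affine function. Put $\|Y\|_P^2=\mathbb E_\gamma[Y^2\mid P]$. For all $t>0$,

$$\gamma\big(|Y|\ge t\|Y\|_P\mid P\big)\le Ce^{-ct},\qquad\gamma\big(|Y|\le t\|Y\|_P\mid P\big)\le Ct.$$

**Fact 4** [5, Theorem 5.1]. Suppose that a class of sets has at most $\mathbb S$ traces on any $2n$ points. Let $\#P$ count how many of $n$ independent samples from $\gamma$ fall in $P$. With probability at least $1-8\mathbb Se^{-L/4}$, every set $P$ in the class satisfies

$$\tfrac12n\gamma(P)-L\le\#P\le2n\gamma(P)+L.\tag{3}$$

## Appendix B. Proofs for Sections 3 and 4

### B.1 Gaussian coordinates for the trajectory

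**Lemma 4.** *On an enlarged probability space there are independent vectors $g^1,g^2,\dots\sim N(0,I_n)$ with the following property. For each $k\ge0$, the vector $g^{k+1}$ is independent of $z^1,\dots,z^k$, and for every $\sigma\in\mathcal P_k$ there is $\rho_\sigma\ge0$ with*

$$z_\sigma^{k+1}=\Pi_\sigma z_\sigma^{k+1}+\rho_\sigma\Pi_\sigma^\perp g_\sigma^{k+1}.\tag{4}$$

*Here $\Pi_\sigma$ projects onto $V_\sigma^k$.*

*Proof.* Conjugating $K$ by $O\in G(\mathcal P_k,V^k)$ sends $z^{k+1}$ to $Oz^{k+1}$. Apply Lemma 3, or the rotation invariance of $K$ when $k=0$. Given the past, the directions of the vectors $\Pi_\sigma^\perp z_\sigma^{k+1}$ are independent and uniform. If such a vector vanishes, choose its direction at random.

Multiply each direction by an independent chi variable with the appropriate degrees of freedom, and add an independent standard Gaussian vector of $V_\sigma^k$. The result $g^{k+1}$ is standard Gaussian given the past and all earlier auxiliary variables. ∎

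Let $N=\lfloor\log n\rfloor$ and $g_i=(g_i^1,\dots,g_i^N)$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^N$. Identify each cell of $\mathcal P_k$ with its sign string $\sigma\in\{\pm\}^k$.

By induction from (4), for $k<N$ the cell is $\{i:g_i\in P_\sigma\}$, where $P_\sigma$ is cut out by $k$ half-spaces involving the first $k$ coordinates. On this cell, $z_i^j=Z^j(g_i)$ for $j\le k+1$. Here $Z^j$ is an affine function of the first $j$ coordinates, and we suppress its dependence on the first $j-1$ signs. The children of $P_\sigma$ are $P_\sigma\cap\{\pm Z^{k+1}>0\}$. These polytopes and functions are random, so we need uniform estimates.

Call a subspace $V\subseteq\mathbb R^\sigma$ *spread* if

$$\|v_I\|\le C\,\omega(|I|)\,\|v\|/\sqrt{|\sigma|}\quad\text{for all } v\in V\text{ and all nonempty } I\subseteq\sigma .$$

By duality, a unit vector with at most $m$ nonzero entries then has projection onto $V$ of norm at most $C\omega(m)/\sqrt{|\sigma|}$.

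**Lemma 5.** *W.h.p., $\max_i\|g_i\|^2\le C\log n$, and (3) holds with $L=\log^4n$ for all intersections of at most $N$ half-spaces. On this event the following also holds. Let $P$ be an intersection of at most $N-2$ half-spaces such that $\sigma=\{i:g_i\in P\}$ has at least $\log^7n$ elements. For an affine function $Y$, put $v=(Y(g_i))_{i\in\sigma}$. Then*

$$c\|Y\|_P\le\frac{\|v\|}{\sqrt{|\sigma|}}\le C\|Y\|_P,\qquad\|v_I\|\le C\omega(|I|)\|Y\|_P\quad(\emptyset\ne I\subseteq\sigma).$$

*In particular, these vectors $v$ form a spread subspace.*

*Proof.* The first assertion follows from a chi-square tail bound and Fact 4, with $\mathbb S\le(2n+1)^{N(N+1)}$.

Normalize $\|Y\|_P=1$. By (3), $n\gamma(P)$ and $|\sigma|$ are comparable. Fact 3 and (3) show that $|v_i|\ge c$ for at least $c|\sigma|$ indices, which gives the lower bound. They also show that

$$\#\{i\in\sigma:|v_i|>t\}\le C|\sigma|e^{-ct}+2L.$$

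Next we bound the largest entry. Let $P'=P\cap\{|Y|\le2\}$, so that $\gamma(P')\ge\frac34\gamma(P)$. For $i\in\sigma$, the set $(g_i+P')/2$ lies in $P$. Its measure is at least $2^{-N}e^{-\|g_i\|^2/4}\gamma(P')\ge n^{-C}\gamma(P)$, and on it $|Y|\ge|v_i|/2-1$. Fact 3 therefore gives $|v_i|\le C\log n$. Hence

$$\|v_I\|^2\le\int_0^{C\log n}2t\min\{|I|,\,C|\sigma|e^{-ct}+2L\}\,dt\le C|I|\log^2\frac{e|\sigma|}{|I|}+C\min\{|I|,L\}\log^2n.$$

This is at most $C|\sigma|$ for $I=\sigma$. It is at most $C\omega(|I|)^2$ in general, as one sees by treating $|I|\le\sqrt n$ and $|I|>\sqrt n$ separately. ∎

### B.2 Matrices rotated within cells

**Lemma 6.** *Let $\mathcal P$ have $p\le\log^2n$ cells, each of size at least $m_0\ge\log^7n$. Let the subspaces $V_\sigma$ be spread and of dimension at most $r$, where $1\le r\le\log n$. Let $B$ be a fixed symmetric matrix with*

$$\operatorname{tr}B_{\sigma\sigma}=0,\qquad\|B_{\sigma\tau}\|\le\Gamma\sqrt{|\sigma|+|\tau|}\qquad(\sigma,\tau\in\mathcal P).$$

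*Let $O$ be Haar distributed on the identity component of $G(\mathcal P,V)$, and put $B'=OBO^\top$.*

*(a) With probability at least $1-n^{-10}$, we have $\|B'_{II}\|\le Cp\Gamma\omega(|I|)$ for all nonempty $I\subseteq[n]$.*

*(b) Fix a cell $\sigma$, a nonempty set $I\subseteq\sigma$, a subspace $U\subseteq\mathbb R^I$ of dimension at most $r$, and a unit vector $\xi$ with at most $m\le m_0$ nonzero entries. Put*

$$\beta^2=\sum_\tau\|\xi_\tau\|^2\,\frac{\|B_{\sigma\tau}\|_F^2}{|\sigma||\tau|}.$$

*With probability at least $1-n^{-5}$,*

$$\Big|\|(B'\xi)_I\|-\beta\sqrt{|I|}\Big|+\|\Pi_UB'\xi\|\le Cpr\Gamma\Big(\frac{\omega(|I|)\,\omega(m)}{\sqrt{m_0}}+\log^2n\Big).$$

*Proof of (a).* Let $|\sigma|\ge|\tau|$, and take unit vectors $u\in\mathbb R^{I\cap\sigma}$ and $u'\in\mathbb R^{I\cap\tau}$. As a function of the block $O_\sigma$, the quantity $u^\top B'u'$ is $2\|B_{\sigma\tau}\|$-Lipschitz. By Fact 2 it is subgaussian at scale $C\Gamma$ about its mean over $O_\sigma$.

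If $\sigma\ne\tau$, this mean is at most $\|\Pi_\sigma u\|\|B_{\sigma\tau}\|\le C\Gamma\omega(|I|)$ in absolute value. If $\sigma=\tau$, the same bound follows from

$$\mathbb EB'_{\sigma\sigma}=\Pi_\sigma B_{\sigma\sigma}\Pi_\sigma+\mu\Pi_\sigma^\perp,\qquad|\mu|\le2r\|B_{\sigma\sigma}\|/|\sigma|\le C\Gamma,\tag{5}$$

where we used the zero trace.

For $|I|=j$, take a union bound over $(en/j)^j$ sets, $p^2$ pairs of cells, and at most $9^{2j}$ pairs $(u,u')$ from $1/4$-nets. Deviations of size $C\Gamma\omega(j)$ suffice, also after summing over $j$. Finally, the norm of a $p\times p$ block matrix is at most $p$ times its largest block norm.

*Proof of (b).* Each of the probabilistic estimates below fails with probability at most $n^{-8}$. Put $v=(B'\xi)_\sigma$ and $\eta=pr\Gamma\omega(m)/\sqrt{m_0}$. The hypotheses give

$$\frac{\|B_{\sigma\tau}\|}{\sqrt{|\tau|}}\le\Gamma\sqrt{\frac{2|\sigma|}{m_0}},\qquad\|B_{\sigma\tau}\|_F\le\Gamma\sqrt{2|\sigma||\tau|},\qquad\|\Pi_\tau\xi_\tau\|\le\frac{C\omega(m)}{\sqrt{|\tau|}}.\tag{6}$$

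*The norm of $v$ and its part in $V_\sigma$.* The vectors $\zeta_\tau=O_\tau^\top\Pi_\tau^\perp\xi_\tau$ are independent and uniform on spheres. We have $v=O_\sigma(v'+v'')$, where

$$v'=\sum_\tau B_{\sigma\tau}\Pi_\tau\xi_\tau,\qquad v''=\sum_\tau B_{\sigma\tau}\zeta_\tau.$$

By (6), $\|v'\|\le C\eta\sqrt{|\sigma|}$. Apply Fact 2 to the $\zeta_\tau$ one at a time, and note that $\sqrt{\log n}\le\omega(m)$. This gives $\|\Pi_\sigma v''\|\le C\eta\sqrt{|\sigma|}$. It also shows that $\|v''\|$ is within $C\eta\sqrt{|\sigma|}$ of the square root of

$$\mathbb E\|v''\|^2=\sum_\tau\frac{\|B_{\sigma\tau}\Pi_\tau^\perp\|_F^2\,\|\Pi_\tau^\perp\xi_\tau\|^2}{|\tau|-\dim V_\tau}.$$

By (6) and $\|B_{\sigma\tau}\Pi_\tau\|_F\le\sqrt r\|B_{\sigma\tau}\|$, the square root of each summand is within $C\eta\sqrt{|\sigma|}/p$ of $\|B_{\sigma\tau}\|_F\|\xi_\tau\|/\sqrt{|\tau|}$. Therefore

$$\|\Pi_\sigma v\|+\big|\|v\|-\beta\sqrt{|\sigma|}\big|\le C\eta\sqrt{|\sigma|}.\tag{7}$$

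*The part along $\xi$.* Let $u$ be the unit vector along $\Pi_\sigma^\perp\xi_\sigma$, or $u=0$ if that vector vanishes. By (5) and Fact 2, $|u^\top B'_{\sigma\sigma}\xi_\sigma|\le C\Gamma\sqrt{\log n}$.

The vector $\sum_{\tau\ne\sigma}B_{\sigma\tau}O_\tau^\top\xi_\tau$ is independent of $O_\sigma$. By (a) and $m\le|\sigma|$, its norm is at most $Cp\Gamma\sqrt{|\sigma|}\log n$, and the same bound holds for $\|v\|$. Applying Fact 2 to $O_\sigma^\top u$ gives

$$|u^\top v|\le Cp\Gamma\log^{3/2}n.\tag{8}$$

*The remaining part.* Put $\tilde v=v-\Pi_\sigma v-(u^\top v)u$. The law of $v$ is invariant under rotations of $\mathbb R^\sigma$ that fix $V_\sigma$ and $u$, since these also fix $\xi$. So $\tilde v$ has a uniform direction in a subspace of codimension at most $r+1$. Fact 2 gives

$$\Big|\|\tilde v_I\|-\|\tilde v\|\sqrt{|I|/|\sigma|}\Big|+\|\Pi_U\tilde v\|\le C\|\tilde v\|\sqrt{\frac{\log n}{|\sigma|}}\le Cp\Gamma\log^{3/2}n.$$

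Because $V_\sigma$ is spread, (7) gives $\|(\Pi_\sigma v)_I\|\le C\eta\,\omega(|I|)$. Combining these two bounds with (7) and (8) proves (b). ∎

### B.3 The induction over rounds

Put $b=\sqrt{d/n}$, so that $C_0\le b^2\le3\log n$. Define

$$\nu=b\,e^{-b^2/2},\qquad s_1=b^{-2},\qquad s_{k+1}=\frac{\|z^k_{F_k}\|}{\sqrt d},\qquad u_k=\nu s_k,\qquad\psi_k=\log\frac1{u_k}.$$

Let $M=\exp((\log n)^{2/3})$, and let $k_*$ be the first $k$ with $nu_k<M$.

Write $R(S_k)=\Lambda_k+B_k$, where the diagonal matrix $\Lambda_k$ is the average of the diagonal of $R(S_k)$ over each cell of $\mathcal P_k$. The diagonal blocks of $B_k$ then have zero trace. For absolute constants $q,q'$, consider two properties.

**(A$_k$)** For every $\sigma\in\{\pm\}^k$ and $0<t\le4^{-k}s_k$,

$$q^{-k}\nu t\le\gamma\big(P_\sigma\cap\{|Z^k|\le t\}\big)\le q^k\nu t.$$

If $\sigma_k\ne\sigma_{k-1}$, where $\sigma_0=+$, then $\gamma(P_\sigma)\le(4q)^ku_k$. Also, $|z_i^k|\le4^ks_k\log^2n$ for all $i\in F_k$.

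**(B$_k$)** With $\Gamma_k=8(\psi_1\cdots\psi_k)^{q'}$, all $\sigma,\tau\in\mathcal P_k$ satisfy

$$\|(B_k)_{\sigma\tau}\|\le\Gamma_k\sqrt{\frac{|\sigma|+|\tau|}d},\qquad2^{-k-1}\le\|(B_k)_{\sigma\tau}\|_F\sqrt{\frac d{|\sigma||\tau|}}\le2^{k+1}.$$

In round $k$, the symbol $\Omega$ denotes a factor bounded by $\exp(C\log^2\psi_k)$.

**Lemma 7.** *For suitable $q,q',C_0$, w.h.p. the following hold. For every $k\le k_*$, properties (A$_k$) and (B$_{k-1}$) hold, together with*

$$\big|(2/3)^{k-1}\psi_k-b^2/2\big|\le C\log b,\tag{9}$$

$$\|(B_{k-1})_{II}\|\le C2^k\Gamma_{k-1}\,\omega(|I|)/\sqrt d\quad\text{for all nonempty } I.\tag{10}$$

*For every $k<k_*$, we also have $C^{-k}nu_k\le|F_k|\le C^knu_k$.*

*Proof.* We choose $q$ first, in the base case and Step 4. We then choose $q'$ in Step 5, and choose $C_0$ last.

The deterministic deductions below are made on the event of Lemma 5 and the event $\|E\|\le3/b$, which holds w.h.p. by Fact 1. We never condition on these events. On the second one, $\|R(S)\|\le4/b$ for all $S$, so $\|\Lambda_k\|\le4/b$ and $\|B_k\|\le8/b$.

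**Base case.** Let $h=\mathbf 1^\top K^{-1}\mathbf 1/n\in[1/2,2]$. Rotate $\mathbf 1/\sqrt n$ to the first basis vector and invert $K$ in blocks. This shows that $\|z^1-h\mathbf 1\|^2/(nh^2)$ has the law of $\chi^2_{n-1}/\chi^2_{d-n+2}$, with independent numerator and denominator.

By (4), w.h.p. $Z^1(x)=h'+\rho x_1$ with $h'>0$, $\rho\asymp1/b$ and $(h'/\rho)^2=b^2-1+o(1)$. Its density on $[-b^{-2},b^{-2}]$ is therefore comparable to $\nu$, and $\gamma(Z^1\le0)\le Cu_1$. On $F_1$ we have $|z_i^1|\le\rho|g_i^1|\le s_1\log^2n$. This proves (A$_1$).

For (B$_0$), the operator bound is $\|B_0\|\le8/b$. Also $\|R(S_0)-E\|_F\le(4/b)\|E\|_F$. By Chebyshev's inequality, w.h.p. $\|E\|_F=(1+o(1))n/\sqrt d$ and $|\operatorname{tr}E|/\sqrt n=o(n/\sqrt d)$. These give the Frobenius bound.

Now suppose that (A$_j$) and (B$_{j-1}$) hold for all $j\le k$, where $k\le k_*$.

**Step 1: sizes and the recursion.** We argue successively for the indices $j\le k$ with $j<k_*$. Inequality (9) at index $j$ gives $j=O(\log\log n)$, so the error $L$ in (3) is negligible. Property (A$_j$) then gives

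$$|\sigma|\ge C^{-j}nu_j\quad(\sigma\in\{\pm\}^j),\qquad C^{-j}nu_j\le|F_j|\le C^jnu_j.\tag{11}$$

Consider a cell $\sigma\subseteq F_j$. By (A$_j$), at most half of the mass of $P_\sigma$ has $|Z^j|\le4^{-j}s_j/(2q^{2j})$. Hence $\|Z^j\|_{P_\sigma}\ge C^{-j}s_j$. At least a fraction $(4q)^{-2j}$ of its mass has $|Z^j|\le s_j$. The small-ball bound in Fact 3 therefore gives $\|Z^j\|_{P_\sigma}\le C^js_j$.

By Lemma 5, $\|z^j_{F_j}\|$ is within a factor $C^j$ of $s_j\sqrt{nu_j}$. In other words,

$$C^{-j}u_j^{3/2}/b\le u_{j+1}\le C^ju_j^{3/2}/b.\tag{12}$$

Thus $|\psi_{j+1}-\frac32\psi_j|\le Cj+\log b$. Since $\psi_1=b^2/2+\log b$, summing these errors with weights $(2/3)^j$ gives (9) at index $j+1$, with a constant independent of $j$.

For large $C_0$ it follows that $(3/2)^{k-1}b^2/3\le\psi_k\le2\log n$. So $k=O(\log\log n)$ and $2^{k+4}\le\psi_k^2$. Each of $C^k$, $b$, $\psi_k$ and $\Gamma_{k-1}$ is a factor of type $\Omega$. Moreover,

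$$\Omega u_k^{1/6}+\Omega\,\frac{\log^2n}{\sqrt M}\le\psi_k^{-10}.$$

**Step 2: applying the symmetry.** Write $B=B_{k-1}$, $\Lambda=\Lambda_{k-1}$ and $F=F_k$. Let $m_0$ be the least cell size in $\mathcal P_{k-1}$. Then $m_0=n$ if $k=1$, and $m_0\ge C^{-k}nu_{k-1}\ge\log^7n$ otherwise. By Lemma 5, the spaces $V_\tau^k$ for $\tau\in\mathcal P_{k-1}$ are spread.

Condition on $z^1,\dots,z^k$. By Lemma 3 we may replace $K$ by $OKO^\top$, with $O$ as in Lemma 6 for $(\mathcal P_{k-1},V^k)$. This replaces $B$ by $OBO^\top$ and changes neither $\Lambda$ nor any hypothesis of Lemma 6. So Lemma 6 applies to $\sqrt d\,B$, with sets and vectors that may depend on $z^1,\dots,z^k$ and $\Lambda$. Part (a) gives (10). If $k=k_*$, we are done.

Suppose that $k<k_*$. By (11) and (12), $|F|/m_0\le\Omega u_k^{1/3}\le1$. For $\sigma\in\mathcal P_k$ we also have $|F|\le C^k|\sigma|$ and $\omega(|\sigma|)\le C\psi_k\sqrt{|\sigma|}$.

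Apply Lemma 1 from $S_{k-1}$ to $S_k$. On each $\sigma\in\mathcal P_k$, the matrix $H$ equals a constant $h_\sigma\in[0.9,1.1]$. We use Lemma 6(b) with $I=\sigma$ inside its parent cell, with $U=V_\sigma^k$, and with $\xi$ equal to $QHz^k/\|QHz^k\|$ or to any coordinate vector. In each case $\beta\in[2^{-k},2^k]$ by (B$_{k-1}$), and the error term is at most $\psi_k^{-10}\sqrt{|\sigma|}$. The probability that the hypotheses hold and one of these conclusions fails is at most $n^{-2}$.

**Step 3: the next score is nearly a fresh Gaussian perturbation.** By (10) and Lemma 1,

$$\|(B(X-QH)z^k)_\sigma\|\le3\|B_{\sigma F}\|\|B_{FF}\|\|z_F^k\|\le\Omega\sqrt{u_k}\,s_{k+1}\sqrt{|\sigma|}.$$

Lemma 1 and Step 2 now give $z_\sigma^{k+1}=h_\sigma z_\sigma^k+v$, where

$$2^{-k-1}\le\frac{\|v\|}{s_{k+1}\sqrt{|\sigma|}}\le2^{k+1},\qquad\|\Pi_\sigma v\|\le C\psi_k^{-10}s_{k+1}\sqrt{|\sigma|}.$$

Outside an event of probability $n^{-2}$, all cells satisfy $\|\Pi_\sigma g_\sigma^{k+1}\|\le C\sqrt{\log n}$ and $\|\Pi_\sigma^\perp g_\sigma^{k+1}\|=(1+o(1))\sqrt{|\sigma|}$. Comparing with (4), we find on $P_\sigma$ that

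$$Z^{k+1}(x)=h_\sigma Z^k(x)+Y(x)+\rho\,x_{k+1},\qquad4^{-k-1}\le\rho/s_{k+1}\le4^{k+1}.$$

Here $Y$ is an affine function of the first $k$ coordinates, whose values on the cell form the vector $\Pi_\sigma v-\rho\Pi_\sigma g_\sigma^{k+1}$. Lemma 5 gives $\|Y\|_{P_\sigma}\le\psi_k^{-2}\rho$.

**Step 4: proof of (A$_{k+1}$).** By Fact 3, $\gamma(P_\sigma\cap\{|Y|>\rho\})\le Ce^{-c\psi_k^2}\le u_k^3$. By (12), we have $4^{-k}s_k/\rho\ge\psi_k^2$ and $u_k^3\le\frac12q^{-k}\nu\rho$. Integrating the upper bound in (A$_k$) gives

$$\int_{P_\sigma}e^{-|Z^k|/\rho}\,d\gamma\le q^k\nu\rho+e^{-4^{-k}s_k/\rho}\le2q^k\nu\rho.$$

Fix the first $k$ coordinates at a point of $P_\sigma$ with $|Y|\le\rho$. Then $Z^{k+1}$ is Gaussian with variance $\rho^2$, and the following hold with constants that do not depend on $q$.

- Its density on $[-\rho,\rho]$ is at most $C\rho^{-1}e^{-|Z^k|/\rho}$.
- This density is at least $c/\rho$ if $|Z^k|\le\rho$.
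- Its sign differs from that of $Z^k$ with probability at most $Ce^{-|Z^k|/\rho}$.

At points with $|Y|>\rho$, we bound the density by $1/\rho$ and the probability by $1$. Now integrate over $P_\sigma$. For $t\le\rho$, each child of $P_\sigma$ gives the set $\{|Z^{k+1}|\le t\}$ a mass between $cq^{-k}\nu t$ and $Cq^k\nu t$. The child on which the sign changes has total mass at most $Cq^k\nu\rho$. For a large absolute $q$, these are the first two assertions of (A$_{k+1}$).

For the third, an index $i\in F_{k+1}\cap\sigma$ has $|z_i^{k+1}|\le|Y(g_i)|+\rho|g_i^{k+1}|\le C\rho\log n$ by Lemma 5.

**Step 5: proof of (B$_k$).** By Lemma 1, $B_k$ is obtained from $H(B-BXB)H$ by subtracting the cell averages of its diagonal. This subtraction at most doubles the norm of a block. Applying (10) to $\sigma\cup\tau\cup F$ gives

$$\|(B_k)_{\sigma\tau}\|\le C^k\psi_k\Gamma_{k-1}\sqrt{(|\sigma|+|\tau|)/d}.$$

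The constant $C$ here does not depend on $q'$. We choose $q'$ so that $C^k\psi_k\le\psi_k^{q'}$.

Measure Frobenius norms in units of $\sqrt{|\sigma||\tau|/d}$. By Step 2, applied to each coordinate vector in $\tau$, the norm of $B_{\sigma\tau}$ is within $\psi_k^{-10}$ of a number in $[2^{-k},2^k]$. Next,

$$\|(BXB)_{\sigma\tau}\|_F\le3\sqrt{|F|}\,\|B_{\sigma F}\|\|B_{F\tau}\|,$$

which is at most $\Omega\sqrt{u_k}$ in these units. By (10), $|B_{ii}|\le\Omega\log n/\sqrt d$. So subtracting the averaged diagonal costs at most $\Omega\log n/\sqrt{|\sigma|}+\Omega\sqrt{u_k}$ in the same units. Since $h_\sigma h_\tau\in[0.81,1.21]$, property (B$_k$) follows.

There are $O(\log\log n)$ rounds, each failing with probability $O(n^{-2})$. ∎

### B.4 The last rounds

*Proof of Theorem 2.* On the event $\|E\|\le3/b$, Lemma 2 applies with $\kappa=(1-3/b)^{-1}\le2$. The conditional variance of $\ell_i$ is then at most $\kappa/b^2$. Since $T=1$ exactly when all $\ell_i<1$, we obtain, for every $d\ge C_0n$,

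$$\mathbb P(T>1)\le n\,e^{-b^2/2+3b/2}+o(1).\tag{13}$$

The conditional density of $\ell_i$ on $[1-2/b,\infty)$ is at most $\nu e^{4b}$. Since $e^{4b}=o(M)$ for $d\le3n\log n$, a union bound shows that w.h.p.

$$\Delta:=\min_i|z_i^*|\ge\min\Big\{\frac1b,\ \frac1{n\nu M}\Big\}.\tag{14}$$

Next, $z^*+E(z^*)_+=\mathbf 1$, whereas $z^j+E(z^j)_+=\mathbf 1+E(D_{S_j}-D_{S_{j-1}})z^j$. Subtracting and using $\|E\|\le1/2$ gives $\|z^j-z^*\|\le\|z^j_{F_j}\|$. Any $i\in F_j$ therefore has $|z_i^*|\le2\|z^j_{F_j}\|$. Thus

$$\|z^j_{F_j}\|<\Delta/2\quad\Longrightarrow\quad F_j=\emptyset.\tag{15}$$

Take $k=k_*$. Then $s_k\le\min\{1,M/(n\nu)\}$. Property (A$_k$) and (3) give $|F_k|\le n^{o(1)}$ and $\|z^k_{F_k}\|\le n^{o(1)}s_k$.

*Claim 1: if $nu_{k_*}\le n^{-\varepsilon}$, then $T\le k_*$.* The condition $k_*=1$ is deterministic, and in that case the claim follows from (13). Otherwise $n\nu\ge nu_1\ge M$, so (14) gives $\Delta\ge1/(n\nu M)$. On the other hand, $\|z^k_{F_k}\|\le n^{-\varepsilon+o(1)}/(n\nu)$. Now apply (15).

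*Claim 2: in all cases, $T\le k_*+1$.* Suppose that $F_k\ne\emptyset$. Lemma 1 gives $z^{k+1}=H(z^k-v)$ with $v=B_{k-1}Xz^k$. Applying (10) to $F_k\cup\{i\}$ gives $|v_i|\le n^{-1/2+o(1)}s_k$ for every $i$.

If $i\in F_{k+1}$, then $|z_i^k|\le|v_i|\le4^{-k}s_k$ and $|z_i^{k+1}|\le2|v_i|$. By (A$_k$) and (3), there are at most $n^{o(1)}$ such indices. Hence $\|z^{k+1}_{F_{k+1}}\|\le n^{-1/2+o(1)}s_k<\Delta/2$, and (15) applies.

Now let $k$ be arbitrary. By Lemma 7 we can choose $C_1$ so that $\psi_k\in[\psi_k^-,\psi_k^+]$ for $k\le k_*$, and $\log(n/|F_k|)\in[\psi_k^-,\psi_k^+]$ for $k<k_*$.

If $\psi_k^+\le(1-\varepsilon)\log n$, then $k<k_*$, because $\psi_{k_*}>\log(n/M)$. This proves part 1. If $\psi_k^-\ge(1+\varepsilon)\log n$, then either $k>k_*$, or $k=k_*$ and $nu_k\le n^{-\varepsilon}$. The two claims prove part 2.

Finally, take $\varepsilon=0.05$, and take $C_0$ so large that $C_1\log(d/n)\le0.05\,d/(2n)$. Put $t=\log_{3/2}(2n\log n/d)$. Part 1 applies whenever $k\le t+1/2$, and part 2 applies whenever $k\ge t+3/2$. So $t+1/2<T<t+5/2$, which is (2). ∎

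## Appendix C. Proofs for Section 5

*Proof of Theorem 4.* Constants may now depend on $\lambda$ and $\delta$, including the constant in the definition of a spread subspace. By Fact 1, the spectrum of $K$ lies in a fixed interval $[1/\kappa,\kappa]$ with probability at least $1-e^{-cn}$.

**Step 1: the scores at the solution.** With probability at least $1-e^{-cn}$, we have $c\le\|w^{(i)}\|\le C$ for all $i$. The upper bound is in Lemma 2. For the lower bound, delete row $i$ from $A$ and write $w=w^{(i)}$. If $\lambda=0$, then $\|Aw\|\ge\sqrt{n-1}$. If $\lambda>0$, then $\lambda dw=A^\top(\mathbf 1-Aw)_+$, so

$$c\sqrt{nd}\le\|A^\top\mathbf 1\|\le(\lambda d+\|A\|^2)\|w\|.$$

The variables $\hat\ell_i=\ell_i/\|w^{(i)}\|$ are exchangeable standard Gaussians. Let $w^{(1,2)}$ be the SVM with two examples deleted. By Lemma 2, $w^{(1)}-w^{(1,2)}$ has norm $O_{\mathbb P}(n^{-1/2})$, and it is independent of $a_1$. The same holds with the two indices exchanged. So $(\hat\ell_1,\hat\ell_2)$ is within $o_{\mathbb P}(1)$ of the independent Gaussian pair $(a_1^\top w^{(1,2)},a_2^\top w^{(1,2)})/\|w^{(1,2)}\|$.

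By Chebyshev's inequality, the empirical distribution function of the $\hat\ell_i$ converges uniformly, in probability, to the standard Gaussian one. Uniform integrability then gives $\sum_ie^{|\hat\ell_i|}\le Cn$ w.h.p. Lemma 2 also gives, uniformly in $i$,

$$z_i^*=c_i\big(1-\|w^*\|\hat\ell_i+o_{\mathbb P}(1)\big),\qquad c_i\in[1/\kappa,\kappa].$$

We deduce that the following three properties hold w.h.p.

(i) *For all nonempty $I$, $\|z_I^*\|\le C\omega(|I|)$.* Indeed, the $j$th largest $|\hat\ell_i|$ is at most $\log(Cn/j)$.

(ii) *For $\sigma\in\{S_*,S_*^c\}$, we have $|\sigma|\ge cn$, and $\operatorname{span}\{\mathbf 1_\sigma,z_\sigma^*\}$ is spread.* Each of these two sets contains $cn$ indices with $|z_i^*|\le1$ and $cn$ indices with $|z_i^*|\ge2$. So $z_\sigma^*$ has norm at least $c\sqrt n$ after its mean is subtracted. Now use (i).

(iii) *For all $0<t\le1/2$, $\#\{i:|z_i^*|\le t\}\le Cnt\log^2(1/t)$.* On the events above, $\ell_i$ has bounded conditional density. By Lemma 2 the expected count is at most $Cnt$. Markov's inequality covers all $t=2^{-j}$ with $j>j_0$, with total failure probability at most $1/j_0$. The convergence of the empirical distribution covers $j\le j_0$, with a constant independent of $j_0$. Since $j_0$ is arbitrary, (iii) follows.

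For $W\subseteq[n]$, put $\phi=\phi(W)=\|z_W^*\|/\sqrt n$. At most $n\phi^2/t^2$ elements of $W$ have $|z_i^*|>t$. Taking $t=\phi^{2/3}$ in (iii) gives

$$|W|\le Cn\,\phi^{2/3}\log^2(1/\phi)\qquad(0<\phi\le1/3).\tag{16}$$

In particular, $\phi(W)\le n^{-2}$ forces $W=\emptyset$.

**Step 2: the response at the solution.** Write $R(S_*)=\Lambda+B$, where $\Lambda$ averages the diagonal over $S_*$ and over $S_*^c$. Since $\|B\|\le C$, Lemma 3, property (ii) and Lemma 6(a) show that w.h.p.

$$\|B_{II}\|\le C\omega(|I|)/\sqrt n\quad\text{for all nonempty } I.\tag{17}$$

The diagonal block of $I-R(S_*)$ on $S_*$ is $K_{S_*S_*}^{-1}$. The diagonal block of $I+R(S_*)$ on $S_*^c$ is the Schur complement of $K_{S_*S_*}$ in $K$. Both have spectrum in $[1/\kappa,\kappa]$. So when Lemma 1 is applied from $S_*$ to any set, the diagonal entries of $H$ lie in $[1/\kappa,\kappa]$.

**Step 3: contraction.** Let $S$ be any set and let $S'$ be its successor under (1). Put $W=S\triangle S_*$, $W'=S'\triangle S_*$, $\phi=\phi(W)$ and $\phi'=\phi(W')$. Suppose that $0<\phi\le\phi_0$, for a small constant $\phi_0$.

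By (16) and (17), Lemma 1 applies and gives $z(S)=H(z^*-BXz^*)$. For $i\in W'$, the signs of $z_i(S)$ and $z_i^*$ differ, so $|z_i^*|\le|(BXz^*)_i|$. Therefore

$$\phi'\le2\kappa\|B_{W'W}\|\,\phi.$$

This first gives $\phi'\le C\phi$. By (16), it follows that $|W\cup W'|\le Cn\phi^{2/3}\log^2(1/\phi)$. Inserting this bound in (17) gives

$$\phi'\le C\phi^{4/3}\log^2(1/\phi).$$

Thus each round multiplies $\psi=\log(1/\phi)$ by at least $\frac43\big(1-C\frac{\log\psi}{\psi}\big)$. For small $\phi_0$ this factor exceeds $5/4$, so the product of the correction factors is bounded below. After $j$ rounds, $\psi\ge c(4/3)^j$. Hence the current set equals $S_*$ after $\log_{4/3}\log n+C$ rounds.

**Step 4: the starting sets.** It remains to reach $\phi\le\phi_0$ in each case.

1. If $|S_0\triangle S_*|\le cn$ with $c$ small, this follows from (i).
2. The map $\alpha\mapsto(\alpha+(\mathbf 1-K\alpha)/\kappa)_+$ contracts distances by the factor $1-\kappa^{-2}$ and fixes $\alpha^*$, whose norm is at most $\kappa\sqrt n$. Iterate it from $0$ and put $S_0=\{i:(\mathbf 1-E\alpha)_i>0\}$. Since $z^*=\mathbf 1-E\alpha^*$, we have $\phi\le\|E(\alpha-\alpha^*)\|/\sqrt n$. This is at most $\phi_0$ after a constant number of steps.
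3. If $\lambda=0$ and $\delta\ge20$, Fact 1 gives $\|E\|\le0.499$ w.h.p. The identity $(I+ED_S)(z(S)-z^*)=-E(D_S-D_{S_*})z^*$ then gives $\phi'\le\frac{499}{501}\phi$ for every $S$. Initially $\phi\le C$ by (i), so a constant number of rounds suffices. ∎
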